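# Approximating Ideal Chemical Equilibria and Geometric Programs: A Strongly Polynomial Real-Number Reduction to Linear Programming

Claude

*Autonomous unpublished manuscript*

## PREFACE

The composition of a flame or of a brine is commonly calculated by minimizing an ideal Gibbs free energy under linear mass-balance laws. The dual of this problem is the geometric program of engineering design. Two features make the calculation awkward. The amounts of the species may range over dozens of orders of magnitude, and the smallest are often the ones of interest. Also, the free-energy constants are known only approximately, and a slight change in them can make a whole phase disappear.

This paper shows that a polynomial number of linear programs gives the exact equilibrium of a system whose constants are as close as desired to the given ones. The work is counted in operations on real numbers, and the count does not depend on the values of the data. For integer stoichiometry it also shows that, for most values of the constants, the result gives every amount and its sensitivities with small relative error.

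## SUMMARY

Consider an ideal chemical equilibrium problem with $n$ species, any number of phases, and arbitrary real data. Assume that it is feasible and that its free energy is bounded below. We compute an exact solution of a problem with the same constraints, in which each free-energy constant is changed by at most $\varepsilon$. The method solves $O(n^5\log(n/\varepsilon))$ linear programs. Their dimensions, and the number of other real operations (arithmetic, comparisons, exp and log), are polynomial in $n$ and $\log(1/\varepsilon)$. The result also applies to feasible canonical geometric programs.

For an integer constraint matrix, the total number of operations is polynomial in the length of that matrix and $\log(1/\varepsilon)$. Suppose in addition that there is a strictly positive feasible point. Then, in every unit cube of admissible constants and outside a subset of measure $\varepsilon$, all amounts and their derivatives with respect to the constants are obtained with relative error $\varepsilon$. For the amounts in a single phase of fixed total size there is no exceptional set.

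## CONTENTS

I. Introduction
II. The General Case, Statement and Motivation
III. Proof of the Result of Section II
IV. Integer Matrices: Amounts and Their Derivatives
V. The One-Phase Problem
Appendix: Bounds for Systems of Inequalities with Arbitrary Real Coefficients
References

## I. INTRODUCTION

The ideal chemical equilibrium problem is to minimize

$$\sum_j x_j\left(c_j+\log\frac{x_j}{\bar x_{\phi(j)}}\right)$$

subject to $Ax=b$ and $x\ge 0$. Here $x_j$ is the amount of species $j$, and $\bar x_{\phi(j)}$ is the total amount in the phase containing it (Ref. 2). If every phase has one species, this is the general linear program. With one phase it includes entropy maximization and matrix scaling. With many phases it is the dual of the general geometric program (Ref. 3).

Bigelow and Shapiro (Ref. 1) showed that, once a unique positive equilibrium is known, its derivatives come from one small linear system. They wanted these derivatives in order to judge the effect of errors in the parameters and to shorten the calculation of further equilibria. Two questions lie behind these aims. How much work does an equilibrium require, if every species is to be right however scarce it is? And how often does a small error in the constants spoil the answer?

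We answer both with bounds that hold for all magnitudes of $b$ and $c$. The bound for the first question, counted in linear programs, does not depend on the entries of $A$ either.

In Sec. II we state the basic result and explain it informally. It says that a feasible problem whose objective is bounded below can be solved exactly, after a change of at most $\varepsilon$ in each $c_j$, by a number of linear programs polynomial in $n$ and $\log(1/\varepsilon)$. Section III contains the proof. In Sec. IV we specialize to integer matrices, and bound the relative errors in the amounts and their derivatives for most $c$. In Sec. V we specialize further to one phase of fixed total size, where the bound on the amounts holds for all $c$. Throughout we count exact operations on real numbers. We make no claim about bit complexity or practical speed.

The Appendix contains two general tools. The first solves a linear program with one added term $s\log s$, using a number of ordinary linear programs that does not depend on the real data. The second bounds the relative variation of a function defined implicitly by polynomial inequalities.

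Linear programming was applied to chemical equilibrium by Dantzig, Johnson and White (Ref. 4). The polynomial bounds for geometric programs in Refs. 5–8 concern the objective value or the residual, and they depend on the data. A nearly optimal value need not locate the solution (Example 7.4 of Ref. 9). Hochbaum and Shanthikumar (Ref. 10) locate the solutions of separable problems by linear programs, at a cost that depends on the subdeterminants of $A$ and the size of $b$.

Bounds independent of $b$ and $c$ were obtained for linear programs by Tardos and by Vavasis and Ye (Refs. 11 and 12). A bound independent of $A$ as well is announced in Ref. 13; none of our proofs relies on it. The closest nonlinear results known to us are those for matrix and frame scaling (Refs. 14 and 15), where the error is a residual in the constraints, and for certain convex flow problems (Ref. 16). We know of no earlier bound of this kind for general geometric programs.

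Several of our devices are borrowed. Settling the variables in order of size goes back to Tardos. The polyhedral approximation in Lemma 3 follows Ben-Tal and Nemirovski (Ref. 17) and uses Yarotsky's expansion of the square (Ref. 18). The penalty terms are those of Ekeland's principle (Ref. 19). Lemma A1 is a multiplicative counterpart of a lemma of Goemans used by Radzik (Ref. 20). It takes the place of Megiddo's parametric search (Ref. 21), which would require a linear programming algorithm of a special form. Theorem A3 is in the tradition of the probabilistic condition estimates of Ref. 22.

## II. THE GENERAL CASE, STATEMENT AND MOTIVATION

Let $A$ be a real $m\times n$ matrix with columns $a_j$, where $m\le n$. The species $1,\dots,n$ are partitioned into phases $\phi$. We write $x_S$ for the part of $x$ indexed by a set $S$, and $\bar x_\phi=\|x_\phi\|_1$. An empty vector has norm zero. Put $\theta(s)=s\log s-s$, with $\theta(0)=0$. For a vector $v\ge0$ put

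$$H(v)=\sum_j\theta(v_j)-\theta(\|v\|_1)=\sum_j v_j\log\frac{v_j}{\|v\|_1}.$$

The function $H$ is continuous, convex and positively homogeneous. Our problem is

$$\begin{aligned}&\text{Min }\ f(x)=c^Tx+\sum_\phi H(x_\phi)\\ &\text{s.t. }\ x\in X=\{x\ge0\mid Ax=b\}.\end{aligned}\tag{1}$$

For $\pi\in\mathbb R^m$ let $q_j=\exp(a_j^T\pi-c_j)$ and $Q_\phi=\sum_{j\in\phi}q_j$. The Kuhn-Tucker conditions are

$$x\in X,\qquad x_j=\bar x_\phi\, q_j\quad(j\in\phi),\qquad Q_\phi\le1\quad\text{for all }\phi.\tag{2}$$

They are sufficient for a minimum. If $X$ contains a strictly positive point they are also necessary, and a vector $\pi$ that serves for one minimizer serves for all (Refs. 2 and 3). Under (2) each phase is either *present*, with $x_\phi>0$ and $Q_\phi=1$, or *absent*, with $x_\phi=0$.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or an evaluation of exp or log. To *solve* a linear program is to find optimal primal and dual solutions, or to find that it is infeasible or unbounded. Throughout, $0<\varepsilon\le1/2$.

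**THEOREM 1.** *Let $A$, $b$, $c$ be real. Suppose that $X$ is nonempty and that $f$ is bounded below on $X$. A deterministic algorithm finds a vector $c'$ with $\|c'-c\|_\infty\le\varepsilon$, and an exact solution $x$ of (1) with $c'$ in place of $c$. If $X$ contains a strictly positive point, it also finds $\pi$ such that (2) holds exactly for $c'$.*

*The algorithm solves $O(n^5\log(n/\varepsilon))$ linear programs, each with $O(n^2+n\log^2(n/\varepsilon))$ variables and constraints. Every entry of their constraint matrices is an entry of $A$ or an integer of $O(\log(n/\varepsilon))$ digits. The number of other operations is polynomial in $n$ and $\log(1/\varepsilon)$.*

Thus the mass balance is exact, and the original mass-action equation of every species holds within a factor $e^{\pm\varepsilon}$, however small the species or its phase.

The *length* $L\ge n$ of an integer matrix is the number of binary digits needed to write it.

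**COROLLARY 2.** *(i) If $A$ is an integer matrix of length $L$, the task of Theorem 1 takes a number of operations polynomial in $L$ and $\log(1/\varepsilon)$, for all real $b$ and $c$ satisfying its hypotheses.*

*(ii) For real $A$, the task can be done in a number of operations polynomial in $n$ and $\log(1/\varepsilon)$ if and only if linear programs with real data can be solved in a number of operations polynomial in their dimensions.*

*Proof.* A linear program with an integer constraint matrix can be solved in a number of operations polynomial in the length of that matrix, whatever its real costs and right-hand side (Refs. 11 and 12). With Theorem 1 this gives (i). The "if" part of (ii) is immediate.

For the converse, take $c=0$ and one species in each phase. The task is then to find a point in an arbitrary nonempty polyhedron. Emptiness is detected by limiting the number of steps and checking the output. Linear programming reduces to this feasibility problem by duality. Q.E.D.

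The dual of (1) is to maximize $b^T\pi$ subject to $Q_\phi\le1$ for all $\phi$. In the variables $e^{\pi_i}$ this is the general geometric program, since a posynomial objective can be moved into the constraints. If it is feasible, $f$ is bounded below. It is called *canonical* when $X$ contains a strictly positive point (Ref. 3). For a feasible canonical geometric program, then, Theorem 1 gives an exact optimum after each coefficient is multiplied by a number between $e^{-\varepsilon}$ and $e^{\varepsilon}$. The exponents are unchanged.

We now explain the method informally. The function $H$ can be approximated by a small linear program, with an error proportional to $\|v\|_1$. This is accurate enough to find the most abundant species. Near that amount, its term $\theta(x_j)$ and the term $-\theta(\bar x_\phi)$ of its phase are almost linear, and we replace them by their tangents.

The solution might now jump, because (1) is not strictly convex. We prevent this by adding a small multiple of the $\ell_1$ distance from the current point. In the optimality conditions such a term is only a small change in $c$.

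The approximation error is now proportional to the amounts of the *remaining* species, so we can repeat the step. The remaining function is no longer homogeneous, but the failure is confined to one term $\theta(s)$, where $s$ is a sum of variables. We must find the order of magnitude of $s$, for which we have no prior bound.

For this we bisect on $\log s$, and after each step we move the new endpoint inward to a breakpoint of the underlying parametric linear program. The ratio of the endpoints is then a rational function of the data of low degree, and its logarithm is at least halved at each step. Sufficiently many such functions must satisfy an algebraic relation, and the relation limits the number of steps.

## III. PROOF OF THE RESULT OF SECTION II

The species that vanish throughout $X$ can be found by $n$ linear programs and deleted. We therefore assume that $X$ contains a strictly positive point. Put

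$$\rho=\frac{\varepsilon}{20n}.$$

For $s\ge0$ and $t>0$, let $\omega(s,t)=\theta(s)-(s\log t-t)$. This is the height of $\theta$ above its tangent at $t$. By convexity and the inequality $\log(s/t)\le s/t-1$,

$$0\le\omega(s,t)\le (s-t)^2/t.\tag{3}$$

**LEMMA 3.** *Let $N=2^\ell$ with $\ell\ge1$. There is a polyhedral convex function $\eta$ such that*

$$s\log(s/t)-2t/N\le\eta(s,t)\le s\log(s/t)\qquad(0\le s\le t),$$

*where $s\log(s/t)$ means zero if $s=0$. Apart from a linear term, $\eta(s,t)$ is the minimum of an explicit linear program whose right-hand side is linear in $(s,t)$. This program has $O(\ell^2)$ variables and constraints, and integer coefficients of $O(\ell)$ digits.*

*Proof.* Let $Y$ be the polytope defined by $0\le w_0\le1$ and, for $1\le i,k\le\ell$,

$$g_{i0}=w_{i-1},\qquad 0\le g_{ik}\le2\min(g_{i,k-1},\,1-g_{i,k-1}),\qquad w_i=w_{i-1}-\sum_{k=1}^{\ell}4^{-k}g_{ik}.$$

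Put $\chi(g)=g(1-g)$. If $0\le g'\le2\min(g,1-g)$, then $g'+\chi(g')\le4\chi(g)$, with equality at the upper bound. Summing these inequalities with weights $4^{-k}$ gives

$$\sum_{k=1}^{\ell}4^{-k}g_{ik}\le\chi(w_{i-1})-4^{-\ell}\chi(g_{i\ell}).$$

Hence $w_{i-1}^2\le w_i\le w_{i-1}$ on $Y$, and so $w_\ell\ge w_0^N$.

For any $w_0$ we may put every $g_{ik}$ at its upper bound. Then $w_i\le w_{i-1}^2+4^{-\ell}$. Squaring at most doubles an error on $[0,1]$, so this choice gives $w_\ell\le w_0^N+1/N$.

For $0\le s\le1$, calculus gives

$$\max_{0\le w\le1}\,[\,s(Nw-N+1)-w^N\,]=(N-1)\,s\,(s^{1/(N-1)}-1).$$

This lies between $s\log s$ and $s\log s+1/N$, because $a\le e^a-1\le a+a^2/2$ for $a\le0$, and $s\log^2s\le1$. Therefore

$$\eta(s,t)=\max_Y\,[\,s(Nw_0-N+1)-t\,w_\ell\,]-t/N$$

satisfies the stated bounds for $t=1$, and by homogeneity for all $t$. The required linear program is the dual of the maximization over $Y$. Q.E.D.

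For a set $U$ of species, let $D$ consist of those members of $U$ whose phase is not contained in $U$. We shall minimize convex functions of the form

$$F(x)=\text{const}+\tilde c^{\,T}x+5\rho\sum_{i=0}^{k-1}\|x-x^i\|_1+\sum_{\phi\subseteq U}H(x_\phi)+\sum_{j\in D}\theta(x_j),\tag{4}$$

where $k\le n+1$ and the points $x^i$ are given.

**LEMMA 4.** *Suppose that $F(x)-\rho^2\|x\|_1$ is bounded below on $X$. With $O(n^4\log(n/\varepsilon))$ linear programs of the kind described in Theorem 1, we can find $\hat x\in X$ such that*

$$F(\hat x)\le F(x)+\rho^2\|\hat x_U\|_\infty\qquad\text{for all }x\in X.\tag{5}$$

*If $\hat x_U=0$, then $D$ is empty, and we also obtain $\pi$ such that $\hat x$ minimizes $F(x)-\pi^TAx$ over all $x\ge0$.*

*Proof.* The last sum in (4) equals $H(x_D)+\theta(\|x_D\|_1)$. Let $N$ be the least power of two with $N\ge4n^2/\rho^2$. Obtain $\tilde F$ from $F$ by replacing each $H(v)$, including $H(x_D)$, by $\sum_j\eta(v_j,\|v\|_1)$. By Lemma 3,

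$$F(x)-\tfrac12\rho^2\|x_U\|_\infty\le\tilde F(x)\le F(x)\qquad(x\ge0).\tag{6}$$

In particular $\tilde F$ is bounded below on $X$.

Introduce the variable $z_1=\|x_D\|_1$, the positive and negative parts of each $x-x^i$, and the variables of Lemma 3. The minimization of $\tilde F$ on $X$ becomes a linear program in standard form, with the single added term $\theta(z_1)$. It has $O(n^2+n\log^2(n/\varepsilon))$ variables and constraints. Its matrix and right-hand side contain $O(n^2)$ entries taken from $A$, $b$ and the $x^i$, the last two only on the right. Their other entries are integers of $O(\log(n/\varepsilon))$ digits.

If $D$ is empty, we solve this linear program. Otherwise we apply Theorem A2 of the Appendix with $\gamma=\rho^2/(2n)$. Within the stated count we obtain $\hat x$ with

$$\tilde F(\hat x)\le\inf_X\tilde F+\gamma\|\hat x_D\|_1.$$

Together with (6), this gives (5).

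Suppose that $\hat x_U=0$, so that $\hat x$ minimizes $F$ on $X$. Let $x^+\in X$ be strictly positive. As $t\downarrow0$,

$$F(\hat x+t(x^+-\hat x))=F(\hat x)+\|x_D^+\|_1\,t\log t+O(t).$$

Hence $D$ is empty, and $\hat x$ came from an ordinary linear program. Let $\pi$ be its multipliers for $Ax=b$. Then $\hat x$ minimizes $\tilde F(x)-\pi^TAx$ over $x\ge0$. By (6), $\tilde F\le F$ with equality at $\hat x$, so the same is true with $F$ in place of $\tilde F$. Q.E.D.

We can now state the algorithm. Start with $x^0=0$, with $U_1$ the set of all species, and with $F_1=f+5\rho\|x\|_1$. For $k=1,2,\dots$ do the following.

1. Apply Lemma 4 to $F_k$ and $U_k$, and call the result $x^k$. Put $s_k=\|x^k_{U_k}\|_\infty$. If $s_k=0$, stop.
2. Choose $j\in U_k$ with $x^k_j=s_k$, and let $\phi$ be its phase. Put $U_{k+1}=U_k\setminus\{j\}$ and

$$F_{k+1}(x)=F_k(x)-\omega(x_j,s_k)+\big[\,\omega(\bar x_\phi,\bar x^k_\phi)\,\big]+5\rho\|x-x^k\|_1.\tag{7}$$

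The bracketed term is included only if $\phi\subseteq U_k$.

The first correction in (7) replaces $\theta(x_j)$ by its tangent. The bracketed one does the same for the term $-\theta(\bar x_\phi)$ in $H(x_\phi)$. Thus $F_{k+1}$ has the form (4) for $U_{k+1}$, and is convex. Also $F_{k+1}(x^k)=F_k(x^k)$.

**LEMMA 5.** *Every $F_k$ satisfies the hypothesis of Lemma 4. If the algorithm does not stop at stage $k$, then*

$$\|x^{k+1}-x^k\|_1<\rho s_k\qquad\text{and}\qquad s_{k+1}\le(1+\rho)s_k.$$

*Proof.* The hypothesis holds for $F_1$ because $f$ is bounded below. Suppose that $x^k$ has been found and that $s_k>0$. If $x\in X$ and $\|x-x^k\|_1=\rho s_k$, then (3), (5) and (7) give

$$F_{k+1}(x)-F_{k+1}(x^k)\ge-\rho^2s_k-\rho^2s_k+5\rho^2s_k=3\rho^2s_k.$$

By convexity,

$$F_{k+1}(x)-F_{k+1}(x^k)\ge3\rho\|x-x^k\|_1\quad\text{if }x\in X\text{ and }\|x-x^k\|_1\ge\rho s_k.\tag{8}$$

So the hypothesis holds for $F_{k+1}$.

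Let $d=\|x^{k+1}-x^k\|_1$. Since $U_{k+1}\subset U_k$, we have $s_{k+1}\le s_k+d$. If $d\ge\rho s_k$, then (8) and (5) give

$$3\rho d\le\rho^2s_{k+1}\le\rho d+\rho^2d,$$

which is impossible. Both assertions follow. Q.E.D.

*Proof of Theorem 1.* Each stage removes one species from $U$, so the algorithm stops at a stage $K\le n+1$. Lemma 4 gives the stated count. Write $x=x^K$ and $U=U_K$. By Lemma 5, for $k<K$,

$$\|x-x^k\|_1\le((1+\rho)^n-1)s_k\le2n\rho s_k.\tag{9}$$

By Lemma 4, $U$ is a union of phases, $x_U=0$, and we have $\pi$ such that $x$ minimizes $F_K(y)-\pi^TAy$ over $y\ge0$. The distance terms of $F_K$ together have Lipschitz constant at most $5(n+1)\rho\le10n\rho$ in the $\ell_1$ norm.

First let $j\notin U$. Suppose that $j$ was removed at stage $k$, and that the first species of its phase $\phi$ was removed at stage $i$. The coefficient of $x_j$ in the linear part of $F_K$ is

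$$\tilde c_j=c_j+\log s_k-\log\bar x^i_\phi.$$

By (9), $x_j>0$. Since $\bar x^i_\phi\ge s_i$, (9) also gives

$$|\log(x_j/s_k)|\le4n\rho,\qquad|\log(\bar x_\phi/\bar x^i_\phi)|\le4n\rho.$$

Varying the $j$th coordinate in both directions shows that $|\tilde c_j-a_j^T\pi|\le10n\rho$. Define

$$c'_j=a_j^T\pi-\log(x_j/\bar x_\phi).$$

Then $|c'_j-c_j|\le18n\rho<\varepsilon$, and (2) holds for $c'$ on every phase outside $U$.

Now let $\phi\subseteq U$. Its linear coefficients were never changed. Define $c'_j=c_j+10n\rho$ for $j\in\phi$. Changing $x_\phi$ from $0$ to any $v\ge0$ shows that

$$\sum_{j\in\phi}(c'_j-a_j^T\pi)v_j+H(v)\ge0.$$

For $v_j=\exp(a_j^T\pi-c'_j)$ the left side equals $-\|v\|_1\log\|v\|_1$. Hence $\|v\|_1\le1$, which is the remaining condition in (2). Q.E.D.

## IV. INTEGER MATRICES: AMOUNTS AND THEIR DERIVATIVES

We now ask how well the solution for $c'$ represents the solution for $c$. In this section $A$ is an integer matrix of length $L$, and $X$ contains a strictly positive point. Let $C=c^0+(0,1)^n$ be a cube such that $f$ is bounded below on $X$ for every $c\in C$. If $X$ is bounded, any cube will do.

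Call $c$ *regular* if (2) has a solution in which $Q_\phi<1$ for every absent phase, and the vectors $G_\phi=\sum_{j\in\phi}x_ja_j$ of the present phases are linearly independent. The minimizer is then unique. Indeed, any other minimizer satisfies (2) with the same $\pi$. It is therefore obtained by rescaling the present phases, and independence forbids this.

Differentiating (2) gives a linear system in $\dot x$, $\dot\pi$ and numbers $\mu_\phi$:

$$\dot x_j=x_j(\mu_\phi+a_j^T\dot\pi-\dot c_j)\quad(j\in\phi),\qquad\sum_{j\in\phi}\dot x_j=\mu_\phi\bar x_\phi,\qquad A\dot x=\dot b.\tag{10}$$

Eliminating $\dot x$ leaves the matrix $R$ of Sec. V of Ref. 1. Let $V$ be the span of the columns $a_j$ with $x_j>0$.

**LEMMA 6.** *The regular vectors form an open set containing almost all of $C$. Near a regular vector, $x$ is a smooth function of $c$ and of $b\in V$. For $\dot b\in V$, its derivative is the unique $\dot x$ satisfying (10).*

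*Proof.* Let $c$ be regular, and take $\dot b=0$ and $\dot c=0$ in (10). The first two equations give $G_\phi^T\dot\pi=0$, and hence

$$0=\dot\pi^TA\dot x=\sum_jx_j(a_j^T\dot\pi)^2.$$

So $\dot\pi$ is orthogonal to $V$, and $\sum_\phi\mu_\phi G_\phi=0$. Thus $\mu_\phi=0$ for the present phases, and $\dot x=0$.

Now restrict changes in $\pi$ to $V$. The mass balance, as an equation in $V$, and the equations $Q_\phi=1$ of the present phases form a square system in $\pi$ and the present $\bar x_\phi$. We have just shown that its Jacobian is nonsingular. The implicit function theorem gives openness, smoothness and (10).

For $c\in C$ a minimizer exists, since $f$ remains bounded below when all the $c_j$ are slightly lowered, and is therefore coercive on $X$. The minimum value is concave in $c$, and each minimizer is a supergradient of it. Hence the minimizer is unique for almost all $c$. Uniqueness implies that the present $G_\phi$ are independent, since a dependence would allow the phases to be rescaled without violating (2).

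Finally, fix a set $S$ of phases. Consider the irregular $c\in C$ having a unique minimizer whose absent phases are exactly $S$. There are none if $S$ is empty. Otherwise, raising the constants of all species in these phases by any $t>0$ makes such a vector regular. So each line in that direction contains at most one of them. The set is semialgebraic in the variables $e^{-c_j}$, hence measurable, and it has measure zero by Fubini's theorem. Q.E.D.

By a *response* we mean one of the following functions of a regular $c$:

- an amount $x_j$;
- a derivative $\partial x_j/\partial c_i$;
- the derivative of $x_j$ in the direction $\dot b=x_ia_i$, which corresponds to adding species $i$ at a rate equal to its present amount.

**THEOREM 7.** *Under the assumptions of this section there is a number $M_L=2^{L^{O(1)}}$, independent of $b$ and $C$, such that the following hold for all $c\in C$ outside a set of measure at most $\varepsilon$.*

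*(i) Every $c'$ with $\|c'-c\|_\infty\le\varepsilon^2/M_L$ is regular, and $|\psi(c')-\psi(c)|\le\varepsilon|\psi(c)|$ for every response $\psi$.*

*(ii) All responses at $c$ are computed with relative error at most $\varepsilon$ in a number of operations polynomial in $L$ and $\log(1/\varepsilon)$. In particular, the present phases are identified exactly.*

*Proof.* Use the variables $u_j=\exp(c^0_j-c_j)\in(1/e,1)$ and $z_i=e^{\pi_i}>0$. Then

$$q_j=e^{-c_j^0}u_j\prod_iz_i^{a_{ij}},$$

which becomes a polynomial equation of degree $2^{O(L)}$ when denominators are cleared. Conditions (2) and (10) are polynomial in the remaining variables. If $G$ is the matrix with columns $G_\phi$, then, given (2), the requirements for regularity amount to

$$\det\big(G^TG+\operatorname{diag}(1-Q_\phi)\big)>0.$$

So the graph of each response is a projection of the solution set of $O(n)$ polynomial conditions in $O(n)$ variables. By Lemma 6, Theorem A3 of the Appendix applies, with a constant $M=2^{L^{O(1)}}$.

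There are at most $3n^2$ responses, and passing from $u$ to $c$ multiplies measure by at most $e^n$. Take $r=\varepsilon/(3n^2e^nM)$ in Theorem A3. The exceptional sets then have total measure at most $\varepsilon$ in $C$.

If $\|c'-c\|_\infty\le1$, then $\|u'-u\|_1\le2n\|c'-c\|_\infty$. Choose $M_L\ge12n^3e^nM^2$. For $c'$ as in (i) we then have $M\|u'-u\|_1/r\le\varepsilon/2$, and (i) follows.

For (ii), apply Corollary 2(i) with tolerance $\varepsilon^2/M_L$. This gives $x(c')$ exactly. Gaussian elimination in (10) gives the other responses at $c'$ exactly, and (i) applies. Q.E.D.

The algorithm does not test whether $c$ is exceptional. Some exceptional set is needed in (i), since two pure phases of one substance exchange their whole mass when their constants cross. Some dependence on $A$ is also needed there. A dissolved polymer of $\kappa$ units with constant $c_2$, in contact with its pure monomer with constant $c_1$, has mole fraction $e^{\kappa c_1-c_2}$.

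## V. THE ONE-PHASE PROBLEM

For one phase of fixed total size, the amounts are stable for every $c$.

**THEOREM 8.** *Let $A$ be an integer matrix of length $L$. Suppose that there is one phase, that $X$ contains a strictly positive point, and that $\|x\|_1$ is constant on $X$. Then for every $c$, all components of the solution of (1) can be computed with relative error at most $\varepsilon$ in a number of operations polynomial in $L$ and $\log(1/\varepsilon)$.*

*Proof.* Let $x$ and $x'$ be solutions for $c$ and $c'$. By (2) both are positive, and the vector with components $\log(x_j/x'_j)+c_j-c'_j$ lies in the row space of $A$.

Suppose that $x_j\ne x_j'$. The vector $x-x'$ is a sum of null vectors of $A$ of minimal support, whose nonzero components agree in sign with those of $x-x'$ (Ref. 23). One of them, $g$, has $g_j\ne0$. By Cramer's rule it can be scaled to have integer entries of magnitude at most $\kappa=2^{O(L)}$. Every term $g_i\log(x_i/x_i')$ is nonnegative, so

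$$|\log(x_j/x'_j)|\le\sum_ig_i\log(x_i/x'_i)=g^T(c'-c)\le n\kappa\|c'-c\|_\infty.$$

Now apply Corollary 2(i) with tolerance $\varepsilon/(2n\kappa)$. Q.E.D.

For example, consider scaling the rows and columns of a nonnegative matrix to prescribed sums, and assume that an exact scaling exists. The species are the nonzero entries, and $A$ is the incidence matrix of a bipartite graph. Every entry of the scaled matrix is therefore obtained with relative error $\varepsilon$, in a number of operations polynomial in the dimensions and $\log(1/\varepsilon)$. The same holds for entropically regularized optimal transport, uniformly in the costs, the positive marginals and the regularization parameter.

## APPENDIX

## BOUNDS FOR SYSTEMS OF INEQUALITIES WITH ARBITRARY REAL COEFFICIENTS

Apart from $\theta$, the notation here is independent of that of the text.

**Lemma A1.** *Let $\xi\in\mathbb R^p$, and let $p,d\ge1$ be integers and $\Lambda\ge3$. Call a number admissible if it equals $P(\xi)/Q(\xi)$, where $Q(\xi)\ne0$ and $P$, $Q$ are integer polynomials of degree at most $d$, each with absolute coefficient sum at most $\Lambda$. If $r_1,\dots,r_T\ge e$ are admissible and $r_{i+1}\le\sqrt{r_i}$ for all $i<T$, then*

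$$T=O\big(p^2\log(2pd)+\log\log\Lambda\big).$$

*Proof.* Put

$$E=2((p+1)d)^p,\qquad W=\log\big(E^{2(p+1)}\Lambda^{(p+1)E}\big).$$

We claim that there are no positive admissible numbers $t_i=P_i(\xi)/Q_i(\xi)$, $0\le i\le p$, whose logarithms $\ell_i$ satisfy

$$\ell_{i-1}\ge E\ell_i\quad(1\le i\le p),\qquad\ell_p>W.\tag{A.1}$$

Suppose that there are. Consider the $E^{p+1}$ polynomials

$$\prod_{i=0}^pP_i^{k_i}Q_i^{E-1-k_i},\qquad k\in\{0,\dots,E-1\}^{p+1}.$$

Their degrees are less than $(p+1)dE$, so together they involve at most $((p+1)dE)^p=E^{p+1}/2$ monomials. Their coefficients have magnitude at most $\Lambda^{(p+1)E}$.

We use Siegel's lemma (Lemma 2.9.1 of Ref. 24) in the following form. A system of at most $N/2$ homogeneous linear equations in $N$ unknowns, with integer coefficients of magnitude at most $B\ge1$, has a nonzero integer solution with entries of magnitude at most $NB$.

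Hence our polynomials satisfy a nontrivial linear relation with integer coefficients $R_k$, where $\sum_k|R_k|\le e^W$. Evaluating at $\xi$ and dividing by $\prod_iQ_i(\xi)^{E-1}$ gives

$$\sum_kR_k\,t_0^{k_0}\cdots t_p^{k_p}=0.$$

At least two of the $R_k$ are nonzero. Among their monomials, the largest is at most $e^W$ times the second largest. So for some $k\ne k'$,

$$\Big|\sum_i(k_i-k'_i)\ell_i\Big|\le W.$$

Let $i$ be the first index at which $k$ and $k'$ differ. By (A.1), the left side is at least

$$\ell_i-(E-1)\sum_{j>i}\ell_j\ \ge\ \ell_i-\sum_{j>i}(\ell_{j-1}-\ell_j)=\ell_p>W.$$

This contradiction proves the claim.

Now put $a=\lfloor\log_2W\rfloor+1$, and suppose that $T>a+p\lceil\log_2E\rceil$. Then $\log r_{T-a}\ge2^a>W$. Going backward from the index $T-a$ in steps of $\lceil\log_2E\rceil$ produces numbers satisfying (A.1). Hence $T\le a+p\lceil\log_2E\rceil$, which is the stated bound. Q.E.D.

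**Theorem A2.** *Let $Z=\{z\in\mathbb R^\nu\mid Bz=\beta,\ z\ge0\}$ be nonempty, and let $\Phi(z)=d^Tz+\theta(z_1)$ be bounded below on $Z$. Suppose that at most $p\ge1$ entries of $(B,\beta)$ are arbitrary real numbers, and that the others are integers of magnitude at most $\Gamma\ge3$. For $0<\gamma\le1/2$ we can find $z\in Z$ with*

$$\Phi(z)\le\min_Z\Phi+\gamma z_1$$

*by solving $O(p^2\log(2p\nu)+\log\log\Gamma+\log(1/\gamma))$ linear programs, with polynomially many other operations. The constraints of each program are those of $Z$, possibly with bounds on $z_1$ or with some variables fixed at zero.*

*Proof.* Let $v(s)=\min\{d^Tz\mid z\in Z,\ z_1=s\}$. This is a convex piecewise linear function on a closed interval $J\subseteq[0,\infty)$, and two linear programs determine $J$. If $J$ is a point, one more finishes the work. Otherwise $v+\theta$ has a unique minimizer $s^*$. It is positive, since $\theta$ has slope $-\infty$ at zero, and

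$$-\log s^*\in\partial v(s^*).$$

Call the breakpoints of $v$ and the finite endpoints of $J$ *corners*. Each corner is the unique minimizer of $v(s)-\lambda s$ for some $\lambda$, so it is the first coordinate of a vertex of $Z$. By Cramer's rule, a positive corner is, up to sign, a ratio of two subdeterminants of $(B,\beta)$.

A *probe* at a positive $s\in J$ consists of three linear programs. The first computes $v(s)$, and its dual solution gives a slope $\lambda\in\partial v(s)$. Let $I$ be the interval on which $v$ coincides with its supporting line of slope $\lambda$. By complementary slackness, $I$ is the range of $z_1$ on the face of $Z$ where the variables of positive reduced cost vanish. The other two programs compute this range. The interval $I$ contains $s$, and its finite endpoints are corners.

Put $\tau=e^{-\lambda}$. By the monotonicity of $\partial v$,

$$(\log s^*-\log\tau)(s'-s^*)\ge0\qquad\text{for all }s'\in I.$$

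That is, $s^*$ lies between $\tau$ and each point of $I$. If $\tau\in I$, then $s^*=\tau$, and one more program gives an exact minimizer. Otherwise let $\alpha$ be the endpoint of $I$ nearest to $\tau$. It is a positive corner, and either

$$s\le\alpha\le s^*\le\tau\qquad\text{or}\qquad\tau\le s^*\le\alpha\le s.\tag{A.2}$$

Comparing $\tau$ with $\alpha$ tells us which.

Make a first probe at any positive point of $J$, obtaining $\alpha_0$ and $\tau_0$. Let $[s_-,s_+]$ be the intersection of $J$ with the interval between them. It contains $s^*$, and $s_->0$. From now on probe at $\sqrt{s_-s_+}$. Replace $s_-$ by $\alpha$ in the first case of (A.2), and $s_+$ by $\alpha$ in the second.

Each probe reduces the ratio $s_+/s_-$ to at most its square root. Each endpoint is always a positive corner or $\tau_0$. Let $\xi$ consist of $\tau_0$ and the arbitrary entries of $(B,\beta)$. The ratios are then admissible in the sense of Lemma A1, with degree $2\nu$ and $\Lambda=(\nu!\,\Gamma^\nu)^2$. So after $O(p^2\log(2p\nu)+\log\log\Gamma)$ probes the ratio is less than $e$. After $O(\log(1/\gamma))$ further probes it is at most $1+\gamma$.

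Finally, minimize $d^Tz+z_1\log s_-$ over $Z$, subject to $s_-\le z_1\le s_+$. On this interval $\theta$ exceeds its tangent at $s_-$ by at most $\gamma^2s_-\le\gamma z_1$, by (3). Since the interval contains $s^*$, the resulting $z$ is as required. Q.E.D.

**Theorem A3.** *Let $\Omega$ be an open subset of full measure in an open box contained in $[0,1]^n$, and let $\psi:\Omega\to\mathbb R$ be continuous. Suppose that the graph of $\psi$ is a coordinate projection of the solution set of at most $\nu$ polynomial equations and weak or strict inequalities, in at most $\nu$ variables, of degree at most $\Delta\ge2$.*

*There is a number $M\ge1$, independent of the real coefficients and with $\log M$ polynomial in $\nu$ and $\log\Delta$, with the following property. For each $r>0$, and all $u$ in the box outside a set of measure at most $Mr$, every $u'$ with $\|u'-u\|_1\le r$ lies in $\Omega$ and satisfies*

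$$|\psi(u')-\psi(u)|\le\big(e^{M\|u'-u\|_1/r}-1\big)\,|\psi(u)|.$$

*Proof.* We use quantifier elimination for one existential block (Theorem 14.16 of Ref. 25). It describes such a projection by sign conditions on polynomials whose number and degrees have logarithms polynomial in $\nu$ and $\log\Delta$. The product of the nonzero polynomials in a description vanishes on the boundary of the set described.

Apply this to $\Omega$, and to the graph, which has no interior. We obtain a nonzero polynomial $S(u)$ vanishing on $\partial\Omega$, and a nonzero polynomial $P(u,y)$ vanishing on the graph. Both have degree at most $d$, with $\log d$ polynomial in $\nu$ and $\log\Delta$.

Remove repeated factors from $P$, and remove the factor $y$ if it occurs. Write the result as $\sum_{k=0}^{d'}P_k(u)y^k$, where $P_0$ and $P_{d'}$ are nonzero polynomials. Every nonzero value $\psi(u)$ is a root of it. If $d'\ge1$, its resultant with its $y$-derivative is a nonzero polynomial in $u$ of degree at most $2d^2$.

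Let $\mathcal R$ consist of $S$, the nonzero $P_k$, this resultant, and all their nonzero partial derivatives of all orders. It has at most $(d+3)(2d^2+1)^n$ members. Call $u$ *good* if $u\in\Omega$ and

$$R(u)\ne0,\qquad|\partial_iR(u)|\le\frac{|R(u)|}{5r}\qquad(R\in\mathcal R,\ 1\le i\le n).$$

On a line parallel to the $i$th axis on which $R$ is not identically zero, $\partial_iR/R=\sum_\zeta(u_i-\zeta)^{-1}$. The sum runs over at most $2d^2$ complex roots. The inequality can therefore fail only within $10d^2r$ of a root, and so on a set of length at most $40d^4r$. By Fubini's theorem, the points that are not good have measure at most $40nd^4|\mathcal R|\,r$.

Let $u$ be good. By induction, $|\partial^\alpha R(u)|\le(5r)^{-|\alpha|}|R(u)|$ for every multi-index $\alpha$. For complex $h$ with $\|h\|_1<2r$, Taylor's formula gives

$$|R(u+h)-R(u)|\le(e^{2/5}-1)|R(u)|<\tfrac12|R(u)|.\tag{A.3}$$

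So no member of $\mathcal R$ vanishes on this complex ball. Its real points avoid $\partial\Omega$, and hence lie in $\Omega$. On the ball, the roots of $\sum_kP_ky^k$ are $d'$ holomorphic functions that never vanish and never coincide. By continuity, $\psi$ is either zero at all real points of the ball, in which case we are done, or equal there to one of these roots, $y$.

At each point of the ball, the two largest terms of $\sum_kP_ky^k=0$ differ in modulus by a factor of at most $d$. By (A.3), $\log|y|$ therefore lies within $\log(3d)$ of one of the fixed numbers

$$\frac{1}{k-l}\log\left|\frac{P_l(u)}{P_k(u)}\right|,\qquad k>l,\quad P_k,P_l\not\equiv0.$$

Since the ball is connected, the oscillation of $\log|y|$ on it is at most $W=(d+1)^2\log(3d)$.

The restriction of $\log|y|$ to the complex line through $u$ and $u'$ is harmonic on a disc of radius $2r$. The interior gradient estimate for harmonic functions gives

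$$\big|\log|\psi(u')|-\log|\psi(u)|\big|\le2W\|u'-u\|_1/r.$$

The sign of $\psi$ is constant on the real ball. The theorem follows with $M=\max(2W,\,40nd^4|\mathcal R|)$. Q.E.D.
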